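# Robust Duality for Twice Differentiable Non-convex Programs under a Sharp Inertia Condition on the Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Li and Lee proved that robust strong duality holds at a robust Karush–Kuhn–Tucker (KKT) point whose Lagrangian is convex. For a $C^2$ Lagrangian on an open convex set $X_0\subseteq\mathbb R^n$, we replace convexity by a weaker condition on the signs of the Hessian eigenvalues. Let $r$ be the number of positive eigenvalues at the KKT point, and let $c$ be the codimension of the lineality space of $X_0$. Robust strong duality holds if the Hessian has at most $r-c-2$ positive eigenvalues wherever it is not positive semi-definite. This need only be checked where the gradient along the lineality space is small. No coercivity, Palais–Smale condition or structure of the uncertainty is assumed. The bound $r-c-2$ is best possible for every $X_0$ and every $r$. As a result, we determine all closed, congruence-invariant pointwise conditions on the Hessian that can relax convexity in this theorem.

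**Key words.** Robust optimization, non-convex duality, generalized convexity, Hessian inertia, mountain pass theorem.

**AMS subject classification.** 90C26, 90C46, 58E05

## 1 Introduction

Let $X_0\subseteq\mathbb R^n$ be a nonempty open convex set. We study the uncertain program

$$\text{(UP)}\quad \inf_{x\in X_0}\{f(x): g_i(x,v_i)\le 0,\ i=1,\dots,m\},$$

in which each $v_i$ is only known to lie in a nonempty set $\mathcal V_i$. Its robust counterpart and the optimistic counterpart of its Lagrangian dual are

$$\text{(RP)}\quad \inf_{x\in X_0}\{f(x): g_i(x,v_i)\le 0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\},$$

$$\text{(ODP)}\quad \sup_{v_i\in\mathcal V_i,\ \lambda_i\ge0}\ \inf_{x\in X_0}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,v_i)\Big\}.$$

*Robust strong duality* means that the two values agree and the supremum is attained. We call $(x^*,\bar\lambda,\bar v)$ a *KKT triple* if $x^*$ is feasible for (RP), $\bar\lambda_i\ge0$, $\bar v_i\in\mathcal V_i$, and the Lagrangian $L=f+\sum_i\bar\lambda_ig_i(\cdot,\bar v_i)$ satisfies

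$$\nabla L(x^*)=0,\qquad \bar\lambda_ig_i(x^*,\bar v_i)=0,\quad i=1,\dots,m.$$

For convex programs, robust strong duality goes back to Beck and Ben-Tal [3] and was developed in [12, 17]. Jeyakumar, Li and Lee [13, Theorem 4.1] extended it to non-convex programs that have a KKT triple with $L$ convex. Their argument also works when $L$ is pseudo-convex [6, 13] or invex [4], that is, when every stationary point of $L$ is a global minimizer. Dinh, Goberna, López and Volle [7] characterized robust duality without convexity, in terms of global objects such as sets of $\varepsilon$-minimizers. For quadratic data, eigenvalue multiplicity is known to give exact relaxations [2, 16], but there a certifying Lagrangian is again convex.

The convexity of a $C^2$ Lagrangian can be tested one point at a time, through its Hessian. We ask how far this test can be weakened. Write $p(A)$ for the number of positive eigenvalues of a symmetric matrix $A$. Let $E=\{e: X_0+\mathbb Re=X_0\}$ be the lineality space of $X_0$, let $P$ be the orthogonal projector onto $E$, and put

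$$c=n-\dim E,\qquad r=p(\nabla^2L(x^*)).$$

For $X_0=\mathbb R^n$ we have $c=0$ and $P=I$. The *inertia condition* asks for some $\epsilon>0$ such that, for all $x\in X_0$,

$$\text{(IC)}\qquad \|P\nabla L(x)\|<\epsilon\ \Longrightarrow\ \nabla^2L(x)\succeq0\ \text{ or }\ p(\nabla^2L(x))\le r-c-2 .$$

We prove that (IC) implies robust strong duality at a KKT triple with $L\in C^2(X_0)$. Every convex $C^2$ Lagrangian satisfies (IC), and so do some Lagrangians that are not even invex. We also prove that $r-c-2$ can never be raised to $r-c-1$.

The main difficulty is the lack of compactness. Under the Palais–Smale condition, a non-global strict local minimizer forces a mountain pass point [1] of Morse index at most one [11]. Without that condition the pass may lie at infinity. Fang and Ghoussoub [8] then obtain, for Hölder continuous derivatives, almost stationary points whose Hessian eigenvalues are controlled up to a small error. Such estimates do not decide the signs of eigenvalues that decay at infinity. Theorem 2.1 below gives the exact signs in finite dimensions. Its proof borrows three ideas from the geometry of hypersurfaces: growing a cap from a point of strict convexity (van Heijenoort [10], Sacksteder [15]), Morse theory for height functions (Kuiper [14]), and following flat segments (Hartman and Nirenberg [9]).

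Section 2 proves the mountain pass theorem, and Section 3 derives a robust sufficient optimality condition from it. Section 4 contains the duality theorem and its sharpness. Section 5 treats a class of composite problems. Section 6 examines the borderline case.

## 2 Preliminaries

We write $S^n$ for the symmetric $n\times n$ matrices and $S^n_+$ for the positive semi-definite ones. The sets $\{A\in S^n:p(A)\ge k\}$ are open, and

$$p(A+B)\le p(A)+\operatorname{rank}B. \tag{2.1}$$

Let $U\subseteq\mathbb R^n$ be open and $u\in C^2(U)$. Put $T_y(x)=u(y)+\nabla u(y)^T(x-y)$. We use the following terms.

- A point $y$ is *supporting* if $T_y\le u$ on $U$. Such points form a relatively closed subset of $U$.
- A point, stationary or not, is an *index-one point* if the Hessian there has $n-1$ positive eigenvalues and one negative eigenvalue.
- The function $u$ is *closed* if $u(x)\to+\infty$ as $x$ tends to any boundary point of $U$. This is automatic for $U=\mathbb R^n$ and says nothing about growth at infinity.

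Components are connected components. We use the constant rank theorem and Sard's theorem for $C^1$ maps between open subsets of $\mathbb R^n$. We also use the Morse lemma [5, Chapter I]: near a nondegenerate stationary point, a $C^2$ function equals its second-order Taylor polynomial after a homeomorphic change of variables.

The first lemma is classical Morse theory. We prove it in the form needed here.

**Lemma 2.1.** *Let $G\subseteq\mathbb R^n$ be open, and let $R\in C^2(G)$ have only nondegenerate stationary points. Let $K$ be a component of $\{R<b\}$ whose closure is a compact subset of $G$.*

(i) *If $\partial K$ contains no stationary index-one point, then $\overline K$ is relatively open in $\{R\le b\}$.*

(ii) *If $K$ contains distinct local minimizers $x_0,x_1$, then it contains a stationary index-one point $x$ with $R(x)>\max\{R(x_0),R(x_1)\}$.*

*Proof.* (i) A point $z\in\partial K$ has $R(z)=b$ and is not a local minimizer. So, in suitable coordinates centred at $z$, the function $R-b$ is either a coordinate or a nondegenerate quadratic form with at least two negative eigenvalues. In both cases $z$ has a neighbourhood $V$ such that $V\cap\{R<b\}$ is connected and dense in $V\cap\{R\le b\}$. The former set meets $K$, so it lies in $K$. Hence $V\cap\{R\le b\}\subseteq\overline K$.

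(ii) Let $b'$ be the infimum of those $s$ for which $x_0$ and $x_1$ lie in one component of $\{R<s\}$. Components are path connected, so $b'<b$, and no component of $\{R<b'\}$ contains both points. As $s\downarrow b'$, the closures of the common components decrease to a compact connected set $\Gamma\subseteq\{R\le b'\}$ containing $x_0$ and $x_1$. These points are strict local minimizers and are not isolated in $\Gamma$, so $R(x_0),R(x_1)<b'$.

Let $K'$ be the component of $\{R<b'\}$ containing $x_0$. Then $\overline{K'}\subseteq K$ and $x_1\notin\overline{K'}$. If $\partial K'$ contained no stationary index-one point, then by (i) the set $\overline{K'}\cap\Gamma$ would be open and closed in $\Gamma$. This contradicts the connectedness of $\Gamma$. □

The next lemma is a version, for locally convex functions, of the constancy of rank along flat segments in [9].

**Lemma 2.2.** *Let $u\in C^2(U)$ be closed, $\epsilon>0$ and $0\le k<n$. Put*

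$$\Omega=\{x\in U:\|\nabla u(x)\|<\epsilon,\ p(\nabla^2u(x))\ge k\},\qquad \Omega^+=\{x\in\Omega:p(\nabla^2u(x))>k\},$$

*and suppose that $\nabla^2u\succeq0$ on $\Omega$. Let $y\in\Omega\setminus\overline{\Omega^+}$ and $0\ne e\in\ker\nabla^2u(y)$. Then there is $\tau\in(0,\infty]$ such that $y+se\in\Omega$ and $\nabla u(y+se)=\nabla u(y)$ for all real $s\in[0,\tau]$, and such that $y+\tau e\in\overline{\Omega^+}$ if $\tau<\infty$.*

*Proof.* On the open set $O=\Omega\setminus\overline{\Omega^+}$, the Hessian is positive semi-definite of rank $k$. Let $z\in O$. By the constant rank theorem, the set $\{\nabla u=\nabla u(z)\}$ is, near $z$, a manifold with tangent space $\ker\nabla^2u(z)$ at $z$. Within a small ball it is also convex, being the set of minimizers of the convex function $u-T_z$. Therefore

$$\{\nabla u=\nabla u(z)\}\ \text{ coincides near } z \text{ with }\ z+\ker\nabla^2u(z). \tag{2.2}$$

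Let $\tau$ be the supremum of those $s$ for which $[y,y+se]\subseteq O\cap\{\nabla u=\nabla u(y)\}$. By (2.2), $\tau>0$. Suppose that $\tau<\infty$, and put $z=y+\tau e$. Since $u=T_y$ on $[y,z)$ and $u$ is closed, $z\in U$. By continuity,

$$\nabla u(z)=\nabla u(y),\qquad \nabla^2u(z)\succeq0,\qquad \nabla^2u(z)e=0.$$

For $0\le s\le\tau$ and $h\in\mathbb R^n$, let

$$q(s,h)=h^T\nabla^2u(y+se)h=\lim_{\delta\to0}2\delta^{-2}(u-T_y)(y+se+\delta h).$$

For each $s_1<\tau$, the function $u$ is convex on a convex neighbourhood of $[y,y+s_1e]$. So $q$ is convex on $[0,s_1]\times\mathbb R^n$, and by continuity on $[0,\tau]\times\mathbb R^n$. If $h\in\ker\nabla^2u(z)$, then

$$0\le q(\tau/2,h/2)\le\tfrac12q(0,0)+\tfrac12q(\tau,h)=0.$$

Thus $\ker\nabla^2u(z)\subseteq\ker\nabla^2u(y+\tau e/2)$. Hence $\nabla^2u(z)$ has rank at least $k$, and $z\in\Omega$. If $z$ belonged to $O$, then (2.2) would prolong the segment beyond $z$. So $z\in\overline{\Omega^+}$. □

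**Lemma 2.3.** *Let $u\in C^2(U)$, and let $K$ be a component of $\{u<b\}$ whose closure is a compact subset of $U$. Suppose that $y,z\in K$ satisfy*

$$\nabla^2u(y)\succ0,\qquad \|\nabla u(y)\|<\epsilon,\qquad T_y<b\ \text{ on }\overline K,\qquad T_y(z)>u(z).$$

*Then $K$ contains an index-one point $x$ with $\|\nabla u(x)\|<\epsilon$.*

*Proof.* Translate so that $y=0$. The affine function $\ell=b-T_0$ is positive on $\overline K$. For $a\in\mathbb R^n$, define

$$R_a(x)=\frac{u(x)-b-a^Tx}{\ell(x)},\qquad x\in\overline K.$$

The map $\Phi(x)=x/\ell(x)$ has Jacobian determinant $\ell(0)/\ell(x)^{n+1}\ne0$. Hence $\nabla R_a=D\Phi^T(\Psi-a)$, where $\Psi=(D\Phi^T)^{-1}\nabla R_0$ is a $C^1$ map. By Sard's theorem, almost every $a$ is a regular value of $\Psi$. For such $a$, all stationary points of $R_a$ in $K$ are nondegenerate.

We have $R_0<0$ in $K$, $R_0=0$ on $\partial K$, and $R_0+1=(u-T_0)/\ell$. So $0$ is a strict local minimizer of $R_0$ with value $-1$, and $R_0(z)<-1$. Choose a compact connected set $\Gamma\subseteq K$ containing $z$ and a ball around $0$, and choose $b'<0$ with $R_0<b'$ on $\Gamma$.

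For small $a$, the set $\Gamma$ lies in a component $K'$ of $\{x\in K:R_a(x)<b'\}$ with $\overline{K'}\subseteq K$. Also, $R_a$ has a local minimizer $x_a\in\Gamma$ with $R_a(x_a)\to-1$ as $a\to0$. For small $a$ we have $R_a(z)<R_a(x_a)$, so a minimizer of $R_a$ over $\overline{K'}$ is a second local minimizer in $K'$.

Take $a$ to be a small regular value of $\Psi$. Lemma 2.1(ii) gives a stationary index-one point $x$ of $R_a$ with $R_a(x_a)<R_a(x)<0$. Differentiating $\ell R_a=u-b-a^Tx$ at this point yields

$$\nabla u(x)=a-R_a(x)\nabla u(0),\qquad \nabla^2u(x)=\ell(x)\nabla^2R_a(x).$$

So $x$ is an index-one point of $u$. Moreover, $\|\nabla u(x)\|\le\|a\|+|R_a(x_a)|\,\|\nabla u(0)\|<\epsilon$ when $a$ is small enough. □

**Theorem 2.1. (Mountain pass with exact inertia)** *Let $U\subseteq\mathbb R^n$ be open and convex, and let $u\in C^2(U)$ be closed. Suppose that $\nabla u(x^*)=0$ and $\nabla^2u(x^*)\succ0$, but $x^*$ is not a global minimizer of $u$. Then $u$ has index-one points at which $\|\nabla u\|$ is arbitrarily small.*

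*Proof.* Suppose that, for some $\epsilon>0$, no index-one point has $\|\nabla u\|<2\epsilon$.

[**Normalization**] All points near $x^*$ have positive definite Hessian and are not supporting. By the inverse function theorem and Sard's theorem, we can choose such a point $y_0$ for which $\nabla u(y_0)$ is a regular value of $\nabla u$ of norm less than $\epsilon$. Replace $u$ by $u-T_{y_0}$ and move $y_0$ to the origin.

The new function $u$ is closed and has only nondegenerate stationary points. It has a strict local minimum $u(0)=0$ and takes a negative value somewhere. Furthermore,

$$\text{no index-one point has }\|\nabla u\|<\epsilon. \tag{2.3}$$

[**Sublevel sets**] For $b>0$, let $K_b$ be the component of $\{u<b\}$ containing $0$. It is bounded for small $b$. Whenever $K_b$ is bounded, its closure is a compact subset of $U$, because $u$ is closed. By Lemma 2.1(ii) and (2.3), the origin is then the only local minimizer in $K_b$. It follows that $u\ge0$ on $K_b$ and that

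$$K_b\cap\{u<s\}=K_s,\qquad K_b\cap\{u\le s\}=\overline{K_s}\qquad(0<s<b). \tag{2.4}$$

Indeed, every component of $K_b\cap\{u<s\}$ contains a local minimizer, and no point of $K_b$ at level $s$ is a local minimizer.

The sets $K_b$ exhaust $U$, and $u$ takes a negative value. So $b^*=\sup\{b:K_b\text{ is bounded}\}$ is finite. The set $K_{b^*}=\bigcup_{b<b^*}K_b$ is unbounded. Otherwise Lemma 2.1(i) would give a compact neighbourhood of $\overline{K_{b^*}}$ in $U$ with $u>b^*$ on its boundary, and $K_b$ would be bounded for some $b>b^*$.

[**A farthest point with small gradient**] Fix $b_1\in(0,b^*)$, and let $\rho=\max\{\|x\|:x\in\overline{K_{b_1}}\}$. Choose $N\ge2$ with $b^*/(N\rho)<\epsilon$. Next choose $z\in K_{b^*}$ with $\|z\|>\rho(b^*/b_1)^N$, and $b_2\in(b_1,b^*)$ with $z\in K_{b_2}$. By (2.4), $u(z)>b_1$.

Let $\eta$ be a nonincreasing $C^1$ function on $[b_1,b_2]$ with $\eta=1$ on $[b_1,u(z)]$ and $\eta(b_2)=0$. Put $\omega(s)=\eta(s)s^{-N}$, so that $\omega'(s)\le-N\omega(s)/s$. Let $y$ maximize

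$$\|x\|\,\omega(u(x))$$

over the compact set $\overline{K_{b_2}}\setminus K_{b_1}$. This function exceeds $\rho b_1^{-N}$ at $z$, is at most $\rho b_1^{-N}$ where $u=b_1$, and vanishes where $u=b_2$. So $b:=u(y)$ lies in $(b_1,b_2)$, $\omega(b)>0$, and $\|y\|>\rho$. The first-order condition at $y$ gives

$$\nabla u(y)=\theta y,\qquad 0<\theta\|y\|^2=-\frac{\omega(b)}{\omega'(b)}\le\frac bN .$$

Consequently,

$$\|\nabla u(y)\|<\epsilon,\qquad T_y(0)=b-\theta\|y\|^2>0=u(0). \tag{2.5}$$

Since $\omega$ is nonincreasing and $\|y\|>\rho$, the point $y$ maximizes $\|x\|$ over $\overline{K_b}$. This has two consequences. First,

$$T_y(x)=b+\theta y^T(x-y)<b\qquad\text{for all }x\in\overline{K_b}\setminus\{y\}. \tag{2.6}$$

Second, the second-order necessary condition for maximizing $\|x\|^2$ on the hypersurface $\{u=b\}$ gives $h^T\nabla^2u(y)h\ge\theta\|h\|^2$ for all $h\perp y$. So $p(\nabla^2u(y))\ge n-1$.

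[**Passing to positive definite points**] Define $\Omega$ and $\Omega^+$ as in Lemma 2.2, with $k=n-1$. Then $y\in\Omega$, and $\nabla^2u\succeq0$ on $\Omega$ by (2.3). We claim that there is a point

$$\bar y\in\overline{\Omega^+}\cap\overline{K_b}\quad\text{with}\quad[y,\bar y]\subseteq\Omega\quad\text{and}\quad T_{\bar y}=T_y.$$

If $y\in\overline{\Omega^+}$, take $\bar y=y$. Otherwise choose $0\ne e\in\ker\nabla^2u(y)$ with $y^Te\le0$, and apply Lemma 2.2. On the resulting segment we have $u=T_y\le b$. So the segment stays in $K_{b_2}\cap\{u\le b\}=\overline{K_b}$, which is bounded. Hence $\tau<\infty$, and $\bar y=y+\tau e$ has the required properties.

Choose $y_j\in\Omega^+$ with $y_j\to\bar y$. Then $T_{y_j}\to T_y$ uniformly on bounded sets.

[**Contradiction**] Let $V\subseteq\Omega$ be a convex open neighbourhood of $[y,\bar y]$. By (2.4), the compact sets $\overline{K_{b'}}\setminus V$ decrease to $\overline{K_b}\setminus V$ as $b'\downarrow b$. By (2.6), we can therefore fix $b'\in(b,b_2)$ such that $T_y<b$ on $\overline{K_{b'}}\setminus V$. For large $j$, using also (2.5),

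$$y_j\in V\cap K_{b'},\qquad T_{y_j}<b'\ \text{ on }\overline{K_{b'}}\setminus V,\qquad T_{y_j}(0)>u(0).$$

Since $u$ is convex on $V$ and $\nabla^2u(y_j)\succ0$, we have $T_{y_j}<u$ on $V\setminus\{y_j\}$. Together with $u(y_j)<b'$, this shows that $T_{y_j}<b'$ on all of $\overline{K_{b'}}$. Lemma 2.3, applied to $K_{b'}$ and the points $y_j$ and $0$, now gives an index-one point with $\|\nabla u\|<\epsilon$. This contradicts (2.3). □

## 3 Robust Optimality Conditions

Theorem 2.1 requires a closed function and a nondegenerate minimizer. We meet both requirements by adding convex terms whose Hessians have low rank.

**Theorem 3.1. (Robust sufficient optimality condition)** *Let $(x^*,\bar\lambda,\bar v)$ be a KKT triple whose Lagrangian $L$ belongs to $C^2(X_0)$ and satisfies (IC). Then $x^*$ minimizes $L$ over $X_0$ and is a global minimizer of (RP). If in addition $r=n$, then there is $\kappa>0$ such that*

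$$L(x)\ge f(x^*)+\kappa\min\{\|x-x^*\|,\|x-x^*\|^2\}\qquad\text{for all }x\in X_0. \tag{3.1}$$

*If $L$ is closed, it suffices that (IC) hold with $c=0$ and $P=I$.*

*Proof.* Translate so that $x^*=0$. Condition (IC) at the origin gives $\nabla^2L(0)\succeq0$. Suppose that $L(z)<L(0)$ for some $z\in X_0$.

[**Removing the kernel**] Let $Q$ be the orthogonal projector onto $\ker\nabla^2L(0)$. It has rank $n-r$. Put

$$\chi_1(x)=\delta\big(\sqrt{1+\|Qx\|^2}-1\big),$$

where $\delta\in(0,\epsilon/2)$ is so small that $L(z)+\chi_1(z)<L(0)$. The function $\chi_1$ is convex, $\|\nabla\chi_1\|\le\delta$, $\operatorname{rank}\nabla^2\chi_1\le n-r$, and $\nabla^2\chi_1(0)=\delta Q$.

[**Adding a barrier**] If $L$ is closed, put $U=X_0$ and $\chi_2=0$. Otherwise write $X_0=C+E$ with $C=X_0\cap E^\perp$. Choose a compact polytope in $C$ whose interior in $E^\perp$ contains $0$ and $(I-P)z$. Let $U$ be the sum of that interior and $E$. Then $\overline U\subseteq X_0$, and $U=\{x:\ell_j(x)>0\text{ for all }j\}$ for finitely many affine functions $\ell_j$ that are constant along $E$. Put

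$$\chi_2(x)=\sum_j\max\{0,\ \ell_j(x)^{-1}-M\}^3,\qquad x\in U,$$

with $M$ so large that $\chi_2$ vanishes near $0$ and near $z$. This function is convex, $C^2$ and closed. It satisfies $P\nabla\chi_2=0$ and $\operatorname{rank}\nabla^2\chi_2\le c$.

[**Counting eigenvalues**] The function $u=L+\chi_1+\chi_2$ is closed on $U$, with $\nabla u(0)=0$, $\nabla^2u(0)\succ0$ and $u(z)<u(0)$. By Theorem 2.1, it has an index-one point $x$ with $\|\nabla u(x)\|<\epsilon/2$. Then

$$\|P\nabla L(x)\|\le\|\nabla u(x)\|+\delta<\epsilon .$$

Since $\nabla^2L(x)\preceq\nabla^2u(x)$, the matrix $\nabla^2L(x)$ is not positive semi-definite. By (2.1),

$$p(\nabla^2L(x))\ge(n-1)-(n-r)-c=r-c-1,$$

and the term $c$ can be omitted when $\chi_2=0$. This contradicts (IC). So $x^*$ minimizes $L$. For every $x$ feasible for (RP), it follows that $f(x)\ge L(x)\ge L(x^*)=f(x^*)$.

[**Growth**] Let $r=n$. Choose $\mu,\sigma>0$ such that the ball $\|y\|\le\sigma$ lies in $X_0$, with $\nabla^2L(y)\succeq\mu I$ and $\|\nabla L(y)\|<\epsilon/2$ on it. On this ball, $L(x)\ge L(0)+\frac\mu2\|x\|^2$.

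For each $y$ in the ball, $L-T_y$ is stationary at $y$ and satisfies (IC) with $\epsilon/2$. The argument above therefore shows that $y$ is supporting. For $\|x\|>\sigma$, take $y=\sigma x/\|x\|$ to get

$$L(x)\ge T_y(x)\ge L(0)+\tfrac\mu2\sigma^2+\mu\sigma(\|x\|-\sigma)\ge L(0)+\tfrac{\mu\sigma}2\|x\|.$$

This proves (3.1). □

Thus, when $r=n$, coercivity of $L$ and uniqueness of the robust minimizer are consequences of (IC).

## 4 Robust Duality

**Theorem 4.1. (Robust duality under the inertia condition)** *Let $X_0$ be open and convex. Let $(x^*,\bar\lambda,\bar v)$ be a KKT triple whose Lagrangian $L$ belongs to $C^2(X_0)$ and satisfies (IC). Then $x^*$ solves (RP), $(\bar\lambda,\bar v)$ solves (ODP), and*

$$\min_{x\in X_0}\{f(x):g_i(x,v_i)\le0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\}=\max_{v_i\in\mathcal V_i,\ \lambda_i\ge0}\ \inf_{x\in X_0}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,v_i)\Big\}.$$

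*If $L$ is closed, it suffices that (IC) hold with $c=0$ and $P=I$.*

*Proof.* Complementarity, Theorem 3.1 and weak duality give

$$f(x^*)=L(x^*)=\inf_{X_0}L\le\sup\text{(ODP)}\le\inf\text{(RP)}\le f(x^*).$$

So equality holds throughout. □

**Remark 4.1.** A convex $C^2$ Lagrangian satisfies (IC). Hence Theorem 4.1 contains [13, Theorem 4.1] for $C^2$ Lagrangians; that theorem itself needs only one derivative. Condition (IC) is independent of invexity. The invex function $1-e^{-\|x\|^2}$ on $\mathbb R^n$ violates (3.1), and hence (IC), while the Lagrangian in Example 4.1 satisfies (IC) without being invex.

**Remark 4.2.** It is not enough to impose (IC) at stationary points. The well-known function $x_1^2(1+x_2)^3+x_2^2$ on $\mathbb R^2$ has a single stationary point, where its Hessian is positive definite. Yet it is unbounded below.

**Example 4.1.** Consider

$$\inf_{x\in\mathbb R^3}\{(\|x\|^2-49)^2:\ 8-v_1x_1\le0\},\qquad v_1\in[1,2].$$

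The robust feasible set is $\{x:x_1\ge8\}$. At $x^*=(8,0,0)$, the KKT conditions hold only for $\bar\lambda_1=480$ and $\bar v_1=1$. The Lagrangian is

$$L(x)=(\|x\|^2-49)^2+480(8-x_1).$$

Its stationary points are $x^*$, $(-3,0,0)$ and $(-5,0,0)$. Since $L(-3,0,0)=6880>225=L(x^*)$, it is not invex. So neither [13, Theorem 4.1] nor its pseudo-convex or invex version applies.

The Hessian $4(\|x\|^2-49)I+8xx^T$ is positive definite at $x^*$, so $r=3$. It is positive semi-definite for $\|x\|\ge7$, and it has at most $1=r-2$ positive eigenvalue elsewhere. Theorem 4.1 gives robust strong duality, with value $225$.

The symmetry of the objective is not essential. Outside any open neighbourhood $W$ of the three stationary points, $\|\nabla L\|\ge\gamma$ for some $\gamma>0$. Condition (IC) survives if we add to $f$ any $C^2$ function that vanishes on $W$ and has gradient of norm at most $\gamma/2$, whatever its Hessian.

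We now show that the eigenvalue bound is optimal. A set $\mathcal H\subseteq S^n$ is *congruence-invariant* if $M^TAM\in\mathcal H$ for all $A\in\mathcal H$ and all invertible $M$. This means that the condition $\nabla^2L\in\mathcal H$ does not depend on the choice of linear coordinates. Convexity is the case $\mathcal H=S^n_+$.

**Theorem 4.2. (Characterization of admissible Hessian conditions)** *Fix a nonempty open convex set $X_0\subseteq\mathbb R^n$ and $r\in\{0,\dots,n\}$. Let $\mathcal H\supseteq S^n_+$ be closed and congruence-invariant. The following statements are equivalent.*

(i) *Robust strong duality holds for every problem (UP) on $X_0$ that has a KKT triple with $L\in C^2(X_0)$, $p(\nabla^2L(x^*))=r$, and $\nabla^2L(x)\in\mathcal H$ for all $x\in X_0$.*

(ii) *Every $A\in\mathcal H\setminus S^n_+$ has $p(A)\le r-c-2$.*

*Proof.* [(ii) ⇒ (i)] This follows from Theorem 4.1.

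[Not (ii) ⇒ Not (i)] Put $j=\max\{r-c-1,0\}$. Some $A\in\mathcal H$ has a negative eigenvalue and at least $j$ positive ones. Since $\mathcal H$ is closed, it contains $M^TAM$ for singular $M$ as well. So it contains every matrix with exactly one negative and exactly $j$ positive eigenvalues.

The set $X_0$ is an intersection of open half-spaces, whose normals span $E^\perp$. We may therefore choose affine coordinates in which $x_1,\dots,x_c$ are positive on $X_0$. If $r\ge1$, let $s=x_r-\sigma$, where the constant $\sigma$ is chosen so that $s$ takes both signs on $X_0$. With $s_\pm=\max\{\pm s,0\}$ and $\beta>0$, define

$$u(x)=s_-^4\Big(1+\sum_{1\le i\le\min\{c,\,r-1\}}\frac1{x_i}\Big)+\sum_{c<i<r}x_i^2-\beta s_+^4 .$$

If $r=0$, take $s=x_1-\sigma$ and $u=-\beta s_+^4$. In both cases $u\in C^2(X_0)$.

For $s\ne0$ and $t>0$, the Hessian of $s^4/t$ has positive diagonal and determinant $8s^6/t^4>0$. So $\nabla^2u$ is positive semi-definite where $s\le0$, and it has rank $r$ where $s<0$. Where $s>0$, it has exactly one negative and exactly $j$ positive eigenvalues. Thus $\nabla^2u\in\mathcal H$ on $X_0$.

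Pick $x^*\in X_0$ with $s<0$ and $z\in X_0$ with $s>0$. The function $T_{x^*}$ does not depend on $\beta$. So $f=u-T_{x^*}$ satisfies $f(z)<0$ for large $\beta$. Choose $\delta>0$ so that the ball $\|x-x^*\|\le\delta$ lies in $X_0\cap\{s<0\}$, and take the single constraint

$$g_1(x,v_1)=\|x-x^*\|^2-v_1\delta^2,\qquad \mathcal V_1=[1,2].$$

The robust feasible set is this ball, on which $f$ is convex. So $\inf\text{(RP)}=f(x^*)=0$. The triple $(x^*,0,1)$ is a KKT triple with $L=f$, and it satisfies the hypotheses in (i). Evaluating each Lagrangian at $x^*$ and at $z$ gives

$$\sup\text{(ODP)}\le\sup_{\lambda\ge0}\min\{-\lambda\delta^2,\ f(z)+\lambda\|z-x^*\|^2\}<0.$$

So there is a positive duality gap. □

In particular, a condition of this kind that is strictly weaker than convexity exists if and only if $r\ge c+2$.

## 5 Robust Duality for a Class of Uncertain Composite Problems

Let $A\in\mathbb R^{d\times n}$, with $d=0$ allowed, and let $h\in C^2(X_0)$ be convex. Consider (UP) with

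$$f(x)=\varphi_0(Ax,h(x))+a_0^Tx,\qquad g_i(x,v_i)=\varphi_i(Ax,h(x),v_i)+a_i(v_i)^Tx,$$

where $\varphi_0$ and each $\varphi_i(\cdot,\cdot,v_i)$ are $C^2$ functions of $(y,t)\in\mathbb R^d\times\mathbb R$. For $h(x)=\|x\|^2$, this model includes double-well objectives and uncertain linear constraints. It also includes constraints that keep $x$ inside or outside balls with uncertain centres and radii. The number of constraints and the uncertainty sets are unrestricted.

**Corollary 5.1.** *Let $(x^*,\bar\lambda,\bar v)$ be a KKT triple, and put $\varphi=\varphi_0+\sum_i\bar\lambda_i\varphi_i(\cdot,\cdot,\bar v_i)$. Suppose that $\nabla^2\varphi\succeq0$ at every point where $\partial_t\varphi>0$. Suppose also that*

$$\partial_t\varphi(Ax^*,h(x^*))>0\quad\text{and}\quad\operatorname{rank}\nabla^2h(x^*)\ge d+c+3.$$

*Then $x^*$ solves (RP) and robust strong duality holds.*

*Proof.* Let $J(x)$ be the Jacobian of $x\mapsto(Ax,h(x))$. It has rank at most $d+1$, and

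$$\nabla^2L=J^T(\nabla^2\varphi)J+(\partial_t\varphi)\nabla^2h.$$

Where $\partial_t\varphi>0$, both terms are positive semi-definite. In particular, $r\ge\operatorname{rank}\nabla^2h(x^*)\ge d+c+3$. Where $\partial_t\varphi\le0$, the second term is negative semi-definite, so (2.1) gives $p(\nabla^2L)\le d+1\le r-c-2$. Thus (IC) holds, and Theorem 4.1 applies. □

No convexity or growth of $\varphi$ is assumed on the region where $\partial_t\varphi\le0$.

## 6 Robust Duality in the Borderline Case

Let $X_0=\mathbb R^n$. By Theorem 4.2, the bound $r-2$ cannot in general be raised to $r-1$. The following result shows that the only obstruction is a Lagrangian that is constant along the whole kernel of its Hessian at $x^*$.

**Theorem 6.1. (Robust duality at the threshold)** *Let $X_0=\mathbb R^n$, and let $(x^*,\bar\lambda,\bar v)$ be a KKT triple with $L\in C^2(\mathbb R^n)$. Suppose that $L$ is not constant on $x^*+\ker\nabla^2L(x^*)$. Suppose also that, for some $\epsilon>0$ and all $x$,*

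$$\|\nabla L(x)\|<\epsilon\ \Longrightarrow\ \nabla^2L(x)\succeq0\ \text{ or }\ p(\nabla^2L(x))\le r-1 .$$

*Then $x^*$ solves (RP) and robust strong duality holds.*

*Proof.* The kernel is nontrivial, so $r<n$. Define $\Omega$ and $\Omega^+$ as in Lemma 2.2, with $u=L$ and $k=r$. Then $x^*\in\Omega$, and $\nabla^2L\succeq0$ on $\Omega$.

Let $y\in\Omega^+$. The function $L-T_y$ is stationary at $y$, where its Hessian has at least $r+1$ positive eigenvalues. So it satisfies (IC) relative to $y$, with $\epsilon-\|\nabla L(y)\|$ in place of $\epsilon$. By the proof of Theorem 3.1, $y$ is supporting. Hence every point of $\overline{\Omega^+}$ is supporting.

Suppose that $x^*\notin\overline{\Omega^+}$. Choose $e\in\ker\nabla^2L(x^*)$ with $L(x^*+e)\ne L(x^*)$, and apply Lemma 2.2. Since $L$ is constant on the resulting segment, $\tau<1$. So $x^*+\tau e$ lies in $\overline{\Omega^+}$ and has the same tangent function as $x^*$.

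In either case $x^*$ is supporting, so it minimizes $L$. The proof of Theorem 4.1 now applies. □

The bound $r-1$ in Theorem 6.1 is also best possible. For $r<n$, take

$$f(x)=x_1^2+\dots+x_r^2-\max\{x_{r+1}-1,0\}^4,\qquad g_1(x,v_1)=\|x\|^2-v_1,\qquad\mathcal V_1=[1,2].$$

At $x^*=0$ with $\bar\lambda_1=0$, all the hypotheses hold with $r$ in place of $r-1$. Yet (RP) has value $0$ and (ODP) has value $-\infty$.
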